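# Query complexity of normalizing constants for unnormalized models with a log-Sobolev inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalizing constant of an unnormalized model is usually computed by a reduction to sampling. Sampling takes polynomial time when the log-density is smooth and the model satisfies a log-Sobolev inequality, but it has remained open whether these conditions also make the normalizing constant tractable. We show that they do not. In dimension $d$ and at condition number $\kappa=O(d^3)$, approximating the constant within a factor $2^d$ requires $2^d$ queries, even if exact samples are available. We also determine the leading exponent: when $d$ and $\log\kappa/\log d$ grow, a constant-factor approximation costs $\kappa^{(1/6+o(1))d}$ queries, the cube root of the cost of plain Monte Carlo. The estimator attaining this exponent combines (1) the ratio of a kernel density estimator to the model, and (2) truncated importance sampling. Finally, we deduce that computing the scores used by diffusion samplers is exponentially harder than sampling.

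## 1 Introduction

Normalizing constants appear as marginal likelihoods in Bayesian model selection, as partition functions in statistical physics, and in the test likelihood of energy-based models. In each case, we can evaluate an unnormalized model $p(x)=e^{-V(x)}$ on $\mathbb R^d$ and want $Z=\int p(x)\,dx$. This task is commonly regarded as equivalent to sampling from $\pi=p/Z$. For self-reducible counting problems, the equivalence is a theorem (Jerrum et al., 1986).

Two kinds of conditions give polynomial-time algorithms. The first is log-concavity, under which both tasks are tractable (Lovász and Vempala, 2006; Brosse et al., 2018; Ge et al., 2020). The second is smoothness together with a log-Sobolev inequality (LSI). This allows nonconvex $V$ and is a standard setting for sampling (Vempala and Wibisono, 2019; Chen et al., 2022).

The second condition has no known counterpart for $Z$. Annealing estimators need samples along an entire path of distributions (Neal, 2001; Harris et al., 2026), and their analysis beyond log-concavity depends on properties of that path (Guo et al., 2025). Geometric tempering can worsen functional inequalities exponentially (Chehab et al., 2025). However, the failure of one path does not exclude a better path or a different algorithm. To our knowledge, the only lower bounds known under an LSI are the polynomial ones inherited from the log-concave case (Ge et al., 2020). Without isoperimetry, sampling itself has exponential cost (He and Zhang, 2025).

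Here we prove that no algorithm estimates $Z$ with a number of queries polynomial in $d$ and $\kappa$, the product of the smoothness and log-Sobolev constants. The lower bound allows derivatives of every order and exact samples from $\pi$. We also construct an estimator whose cost matches the lower bound in the leading exponent. Table 1 summarizes the situation.

**Table 1.** Query complexity at constant accuracy.

| | Sampling | Normalizing constant |
|---|---|---|
| Strongly log-concave | $\mathrm{poly}(d,\kappa)$ | $\mathrm{poly}(d,\kappa)$ |
| LSI, previously | $\mathrm{poly}(d,\kappa)$ | between polynomial and $(C\kappa)^{d/2}$ |
| LSI, $\kappa=C_0d^3$ (Corollary 1) | $\mathrm{poly}(d)$ | at least $2^d$ |
| LSI, large $\kappa$ (Corollary 2) | $\mathrm{poly}(d,\kappa)$ | $\kappa^{(1/6+o(1))d}$ |

The closest earlier results concern discrete spaces. Local exploration cannot reveal the size of a random graph until it finds a cycle (Goldreich and Ron, 2002; Kanade et al., 2017; Ben-Hamou et al., 2018), and we use this argument. The additional difficulty is to realize such a graph by a smooth positive density that can be queried anywhere and mixes rapidly from everywhere. A cube-root law for discrete sums, obtained by combining uniform and weighted samples, is due to Motwani et al. (2007) and was sharpened by Beretta and Tětek (2022). Our upper bound is a continuous version of it.

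## 2 Preliminaries

We rescale space so that the smoothness constant is one. For $\kappa\ge1$, let $\mathcal V(d,\kappa)$ be the set of $V\in C^2(\mathbb R^d)$ such that $Z<\infty$ and
$$
\sup_x\|\nabla^2V(x)\|\le1,\qquad \mathrm E_\pi|X|^2\le\kappa d,\qquad \mathrm{Ent}_\pi(f^2)\le2\kappa\,\mathrm E_\pi|\nabla f|^2
$$
for all smooth bounded $f$ with bounded gradient. Here $\mathrm{Ent}_\pi(g)=\mathrm E_\pi\{g\log(g/\mathrm E_\pi g)\}$. The last condition is the LSI with constant $\kappa$. The moment condition fixes the location of $\pi$.

An algorithm may make two types of queries. An *evaluation query* at $x$ returns $V(x)$ and $\nabla V(x)$. A *sample query* returns an independent draw from $\pi$. For $A>1$, let $Q(d,\kappa,A)$ be the smallest worst-case number of queries with which a randomized algorithm guarantees
$$
\mathrm P(Z/A\le\hat Z\le AZ)\ge2/3\quad\text{for every }V\in\mathcal V(d,\kappa).
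$$
We define $Q_0\ge Q$ in the same way with evaluation queries only.

The symbols $c,C$ denote positive absolute constants that may change between lines. We write $|B|$ for the volume of a set $B$ and $\gamma$ for a standard Gaussian vector. Appendix A lists the main notation.

### 2.1 Log-Sobolev inequality

We use the following standard facts (Bakry et al., 2014).

- An $\ell$-Lipschitz image of a standard Gaussian satisfies an LSI with constant $\ell^2$. A product measure satisfies an LSI with the largest constant of its factors.
- An LSI with constant $\kappa$ implies the Poincaré inequality $\mathrm{Var}_\pi f\le\kappa\mathrm E_\pi|\nabla f|^2$, Gaussian tails, and the transport inequality $W_2^2(\nu,\pi)\le2\kappa\,\mathrm{KL}(\nu\|\pi)$.
- (Holley–Stroock) Multiplying a density by a function with values in $[1/2,1]$ and renormalizing at most doubles its LSI constant.
- (Rothaus) $\mathrm{Ent}_\pi(f^2)\le\mathrm{Ent}_\pi\{(f-\mathrm E_\pi f)^2\}+2\mathrm{Var}_\pi f$.

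### 2.2 Proximal sampler

One step of the proximal sampler (Lee et al., 2021) draws $y\sim\mathcal N(x,\eta I)$ and then draws a new $x$ from the density proportional to $\exp\{-V(x)-|x-y|^2/(2\eta)\}$. Under an LSI with constant $\kappa$, each step multiplies the KL divergence to $\pi$ by at most $(1+\eta/\kappa)^{-2}$ (Chen et al., 2022). The following consequence is standard, and we verify it for our class in Appendix C.

**Lemma 1.** For $V\in\mathcal V(d,\kappa)$ and $0<\zeta<1/2$, a draw within total variation distance $\zeta$ of $\pi$ can be generated with an expected $O[\kappa d\{\kappa d+\log(1/\zeta)\}\log(2\kappa d)]$ evaluation queries.

## 3 Estimation with two density ratios

We introduce one statistic for models occupying a small volume and another for models occupying a large volume. Fix a sample size $n$ and an accuracy $0<\delta\le1/10$.

First, draw 300 samples and let $v$ be a median of their values of $V$. Replacing $V$ by $V-v$ multiplies $Z$ by the known factor $e^v$, so we assume $v=0$. Let $B_0$ and $B_1$ be the balls of radii $\sqrt d$ and $\sqrt{5\kappa d}$ around the origin, and put
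$$
\omega=e^{-d/2}|B_0|,\qquad M=|B_1|/\omega=(5e\kappa)^{d/2}.
$$

### 3.1 Small-volume case

The ratio of an unnormalized model to a nonparametric density estimator, evaluated at the samples, estimates the normalizing constant (Delyon and Portier, 2016; Uehara et al., 2019). We average the reciprocal ratio, as in Gelfand and Dey (1994), and restrict the kernel to control the variance. Define
$$
k(x,y)=|B_0|^{-1}\,\mathbf 1\{V(x)\le0,\ y-x\in B_0,\ V(y)\le V(x)+d/2\}.
$$
From independent samples $X_1,\dots,X_n,X'_1,\dots,X'_n$, compute
$$
\hat\eta(y)=\frac1n\sum_{i=1}^nk(X_i,y),\qquad S_1=\frac1n\sum_{j=1}^n\frac{\hat\eta(X'_j)}{p(X'_j)}.
$$
Then $\mathrm ES_1=a_1/Z$, where $a_1=\mathrm P\{k(X,X+U)>0\}$ for independent $X\sim\pi$ and $U$ uniform on $B_0$. This identity does not require $\hat\eta$ to be close to $\pi$.

### 3.2 Large-volume case

For independent $U_1,\dots,U_n$ uniform on $B_1$, compute
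$$
S_2=\frac{|B_1|}n\sum_{i=1}^np(U_i)\,\mathbf 1\{V(U_i)\ge0\}.
$$
Then $\mathrm ES_2=a_2Z$, where $a_2=\pi(B_1\cap\{V\ge0\})$.

Both $a_1$ and $a_2$ are probabilities of events that we can simulate. Let $\hat a_1,\hat a_2$ be their frequencies in $n$ fresh trials each. With $\alpha=\delta^2\omega n^2/100$ and $\beta=100|B_1|/(\delta^2n)$, the estimator is
$$
\hat Z=\begin{cases}S_2/\hat a_2&\text{if }S_2\ge\beta,\\ \hat a_1/S_1&\text{if }S_2<\beta\text{ and }S_1\ge1/\alpha,\\ \sqrt{\alpha\beta}&\text{otherwise.}\end{cases}\tag{1}
$$

## 4 Theoretical investigation of the query complexity

We bound the cost of estimator (1) and then show that its exponent cannot be improved. All proofs are in the appendices.

### 4.1 Upper bound

**Theorem 1 (Upper bound).** Let $A>1$ and $\varepsilon=\min(A-1,1)$. With $\delta=\varepsilon/10$ and a suitable $n$, estimator (1) is within a factor $A$ of $Z$ with probability at least $0.9$, using at most
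$$
C\left\{(14\kappa)^{d/6}A^{-2/3}\varepsilon^{-4/3}+e^{d/2}\varepsilon^{-2}\right\}
$$
queries.

The exponent has a simple explanation. With $z=Z/\omega$, the main terms in the relative variances of $S_1$ and $S_2$ are $z/n^2$ and $M/(nz)$. Whatever $z$ is, one of them is small once $n\gg M^{1/3}$.

### 4.2 Lower bound

The following is our main result.

**Theorem 2 (Lower bound).** There are absolute constants $c,\lambda_0>0$ such that, whenever $d\ge2$, $A>1$ and $\lambda=\kappa/d^3\ge\lambda_0$,
$$
Q(d,\kappa,A)\ \ge\ \frac{c}{(A\,d\log\lambda)^{2/3}}\left(\frac{c\lambda}{\log^5\lambda}\right)^{(d-1)/6}.
$$
The hard potentials are infinitely differentiable, and the bound holds even if each evaluation query returns all derivatives of $V$.

The dependence on $A$ agrees with that of the leading term in Theorem 1.

**Corollary 1 (Exponential separation).** There is an absolute constant $C_0$ such that
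$$
Q(d,C_0d^3,2^d)\ge2^d\quad\text{for all }d\ge2.
$$
More generally, if $d'=\min\{d,\lfloor(\kappa/C_0)^{1/3}\rfloor\}\ge2$, then $Q(d,\kappa,2^{d'})\ge2^{d'}$.

In particular, the complexity is superpolynomial in $d$ already for $\kappa=\log^4d$. By Lemma 1, sampling from these same models takes polynomially many evaluations. Corollary 1 applies to annealing along any path, including one chosen adaptively, provided that the model is accessed through the two types of queries.

The hard models are built as follows. We place the vertices of a random expander at random points and put a tube of equal mass along each edge. Then $Z$ is essentially proportional to the number of edges, and expansion gives rapid mixing inside the network.

The space outside the tubes needs care. A flat background would trap the Langevin dynamics and destroy the LSI. A background sloping toward the nearest tube would reveal how densely the tubes are packed. We instead use a background that is independent of the graph and drains, through a chain of Gaussians of decreasing width, into one vertex. An algorithm can then learn the size of the graph only by finding a cycle, connecting two starting points, or hitting an unexplored tube by chance.

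### 4.3 Optimal exponent

**Corollary 2 (Cube-root law).** For fixed $d\ge2$,
$$
\frac{d-1}6\le\liminf_{\kappa\to\infty}\frac{\log Q(d,\kappa,2)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log Q(d,\kappa,2)}{\log\kappa}\le\frac d6.
$$
If $d\to\infty$ and $\log\kappa/\log d\to\infty$, both $Q(d,\kappa,2)$ and $Q_0(d,\kappa,2)$ equal $\kappa^{(1/6+o(1))d}$.

### 4.4 Scores of the smoothed model

Let $\pi_t$ be the density of $Y_t=X+\sqrt t\,\gamma$, where $X\sim\pi$ is independent of $\gamma$. Diffusion samplers use the scores $\nabla\log\pi_t$. Accurate scores are known to give density estimates (Chewi et al., 2025), so our lower bound transfers to them.

**Corollary 3 (Hardness of scores).** Let $\kappa=C_0d^3$. Suppose that a procedure, given $(t,y)$, makes at most $q$ queries and returns $\hat u(t,y)$ satisfying
$$
\mathrm E|\hat u(t,Y_t)-\nabla\log\pi_t(Y_t)|^2\le d/(30\kappa)^2
$$
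for every $t\in(0,\kappa]$ and $V\in\mathcal V(d,\kappa)$. Then $q+1\ge2^d/\mathrm{poly}(d)$.

## 5 Conclusion

Smoothness and an LSI suffice for polynomial-time sampling, but they do not suffice for estimating the normalizing constant, even within an exponential factor. For large condition numbers, combining a kernel density ratio with importance sampling attains the optimal leading exponent. These are results about query complexity, so they do not exclude algorithms that exploit an explicit formula for $V$. We have not determined the complexity when $\kappa$ is bounded and $d\to\infty$, or closed the gap between $(d-1)/6$ and $d/6$ in fixed dimension.

## A Notation

| Symbol | Meaning |
|---|---|
| $V,\ p,\ Z,\ \pi$ | Potential, unnormalized model, normalizing constant, density |
| $Q,\ Q_0$ | Query complexity with and without sample queries |
| $g_\sigma,\ g$ | Densities of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,I)$ |
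| $N$ | Number of vertices of the hidden graph |
| $R,\ r$ | Radius of the network and radius of a tube |
| $b,\ \psi_e,\ \rho$ | Background, tube of edge $e$, hard model |

## B Construction of the hard models

Let $d\ge2$ and $s\ge s_0$, and put
$$
m=d\log s,\qquad R=s\sqrt d,\qquad r=8\sqrt m,\qquad J=\lceil2\sqrt d\log s\rceil.
$$
The absolute constant $s_0\ge e^2$ is large enough that $R\ge6r$ and $J+1\le e^m$. Let $N$ be an integer with $2N\le e^m$.

**The graph.** Draw independent uniform permutations $\tau_1,\tau_2$ of $[N]$. There are $2N$ edges $e=(v,i)\in[N]\times\{1,2\}$, with endpoints $e^-=v$ and $e^+=\tau_i(v)$. Loops and parallel edges are allowed. Call the graph *expanding* if every $F:[N]\to\mathbb R$, with average $\bar F$, satisfies
$$
\sum_v\{F(v)-\bar F\}^2\le2\sum_e\{F(e^+)-F(e^-)\}^2.\tag{2}
$$
This holds when the second adjacency eigenvalue of this 4-regular graph is at most $3.5$. By Friedman (2008), for every fixed $\epsilon>0$ that eigenvalue is at most $2\sqrt3+\epsilon$ with probability tending to one. Hence there is an absolute $N_0$ such that the graph is expanding with probability at least $0.99$ for $N\ge N_0$.

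**The positions.** Put $z_1=0$. Independently of the graph, draw $z_2,\dots,z_N$ independently and uniformly from the ball of radius $R$ around the origin. Write $z_e(t)=(1-t)z_{e^-}+tz_{e^+}$ for $t\in[0,1]$. The *tube* of $e$ is the closed set of points within distance $r$ of this segment.

**The model.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Let $\varphi(y)=g(y)\chi(|y|/r)$ and $a_0=\int\varphi$. Markov's inequality gives $a_0\ge1/2$. With $\sigma_j=s^{j/J}$, define
$$
b=\frac1{J+1}\sum_{j=0}^Jg_{\sigma_j},\qquad\psi_e(x)=\int_0^1\varphi\{x-z_e(t)\}\,dt,\qquad\rho=b+\sum_e\psi_e.
$$
Each $\psi_e$ vanishes outside its tube, and
$$
\int\rho=1+2a_0N.\tag{3}
$$
For the analysis, we also use the untruncated functions $\mu_e(x)=\int_0^1g\{x-z_e(t)\}\,dt$ and $\bar\rho=b+\sum_e\mu_e$.

**Lemma B.1.** We have $\rho\le\bar\rho\le2\rho$ everywhere.

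**Proof.** The first inequality is immediate. For the second, put $y=x-z_e(t)$. If $g(y)\ne\varphi(y)$, then $|y|^2\ge r^2/4=16m$. Since $|x|^2/(2s^2)\le d+|y|^2/4$, we have in this case
$$
b(x)\ge e^{-m}g_s(x)\ge(2\pi)^{-d/2}e^{-3m-|y|^2/4}\ge e^mg(y)\ge2Ng(y).
$$
Thus $(g-\varphi)(y)\le b(x)/(2N)$ in all cases. Integrating over $t$ and summing over the edges gives $\bar\rho-\rho\le b\le\rho$. ∎

**Lemma B.2.** We have $\|\nabla^2\log\rho\|\le L$ everywhere, where $L=C_1m$ and $C_1$ is an absolute constant.

**Proof.** Fix $x$, and put
$$
w_j=\frac{g_{\sigma_j}(x)}{\sum_ig_{\sigma_i}(x)},\qquad u_j=\frac{|x|^2}2(\sigma_j^{-2}-s^{-2})\ge0.
$$
We have $w_j\le w_j/w_J\le e^{m-u_j}$. Therefore,
$$
\sum_jw_ju_j\le m+\sum_jw_j\log(1/w_j)\le m+\log(J+1)\le2m.\tag{4}
$$

If $|x|>R+r$, then $\rho=b$ near $x$, and
$$
\nabla^2\log b=-\mathrm E_w(\sigma_j^{-2})I+\mathrm{Var}_w(\sigma_j^{-2})\,xx^\top.
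$$
Because $0\le\sigma_j^{-2}-s^{-2}\le1$, we have $|x|^2\mathrm{Var}_w(\sigma_j^{-2})\le2\sum_jw_ju_j$. The Hessian thus has norm at most $1+4m$.

If $|x|\le R+r\le2R$, differentiation and (4) show that both $|\nabla b/b|^2$ and $\|\nabla^2b\|/b$ are at most
$$
1+\sum_jw_j|x|^2\sigma_j^{-2}\le1+4m+|x|^2/s^2\le Cm.
$$
Moreover, $|\nabla\varphi|\le Crg$ and $\|\nabla^2\varphi\|\le Cr^2g$, since $\varphi$ is supported on $|y|\le r$. Summing over edges and using Lemma B.1 gives $|\nabla\rho|\le C\sqrt m\,\rho$ and $\|\nabla^2\rho\|\le Cm\rho$. The claim follows from $\nabla^2\log\rho=\nabla^2\rho/\rho-\nabla\rho\nabla\rho^\top/\rho^2$. ∎

The next proof is a decomposition argument of the type used by Madras and Randall (2002).

**Lemma B.3.** If the graph is expanding, $\rho/\int\rho$ satisfies an LSI with constant $Cs^2d^2\log^3s$.

**Proof.** By Lemma B.1 and Holley–Stroock, it suffices to treat $\bar\pi=\bar\rho/(2N+1)$. Fix a test function $f$, and put
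$$
F(v)=\mathrm Ef(z_v+\gamma),\qquad\mathcal E_e=\int|\nabla f|^2\mu_e,\qquad\mathcal E_b=\int|\nabla f|^2b.
$$

*Edges.* The function $F_e(t)=\mathrm Ef\{z_e(t)+\gamma\}$ satisfies $\int_0^1F_e'(t)^2dt\le4R^2\mathcal E_e$. Hence $\{F_e(t)-F_e(0)\}^2\le4R^2\mathcal E_e$ for every $t$. Together with the Gaussian Poincaré inequality at each $t$, this gives
$$
\{F(e^+)-F(e^-)\}^2\le4R^2\mathcal E_e,\qquad\int\{f-F(e^-)\}^2\mu_e\le(1+4R^2)\mathcal E_e.\tag{5}
$$

*Background.* Let $f_j$ and $v_j$ be the mean and variance of $f$ under $g_{\sigma_j}$. Then $f_0=F(1)$ and $\sum_jv_j\le s^2(J+1)\mathcal E_b$. With $h=(\log s)/J$,
$$
\mathrm{KL}(g_{\sigma_j}\|g_{\sigma_{j+1}})=\tfrac d2(e^{-2h}-1+2h)\le dh^2\le\tfrac14.
$$
By Pinsker's inequality, $\min(g_{\sigma_j},g_{\sigma_{j+1}})$ has integral at least $1/2$. Integrating
$$
(f_j-f_{j+1})^2\le2(f-f_j)^2+2(f-f_{j+1})^2
$$
against this minimum yields $(f_j-f_{j+1})^2\le4(v_j+v_{j+1})$. By Cauchy–Schwarz, $(f_j-f_0)^2\le8J\sum_iv_i$. Consequently,
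$$
\int\{f-F(1)\}^2b\le\{1+8J(J+1)\}s^2\mathcal E_b.\tag{6}
$$

*Poincaré inequality.* Each vertex equals $e^-$ for exactly two edges, so
$$
\int(f-\bar F)^2\bar\rho\le2\int\{f-F(1)\}^2b+2\sum_e\int\{f-F(e^-)\}^2\mu_e+6\sum_v\{F(v)-\bar F\}^2.
$$
Substituting (2), (5) and (6), we obtain
$$
\mathrm{Var}_{\bar\pi}f\le Cs^2d\log^2s\cdot\mathrm E_{\bar\pi}|\nabla f|^2.\tag{7}
$$

*LSI.* Write $\bar\pi=\sum_iw_i\nu_i$, where the components $\nu_i$ are the $\mu_e$ and the $g_{\sigma_j}$. Every weight is at least $\{(2N+1)(J+1)\}^{-1}\ge e^{-3m}$.

Every component has LSI constant at most $4R^2$. For $g_{\sigma_j}$, this follows from $\sigma_j\le s$. The density $\mu_e$ is the image of a standard Gaussian under the $2R$-Lipschitz map $(\gamma_0,\gamma)\mapsto z_e\{\Phi(\gamma_0)\}+\gamma$, where $\Phi$ is the normal distribution function. Since $w_i\mathrm E_{\nu_i}f^2\le\mathrm E_{\bar\pi}f^2$,
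$$
\begin{aligned}
\mathrm{Ent}_{\bar\pi}(f^2)&=\sum_iw_i\mathrm{Ent}_{\nu_i}(f^2)+\sum_iw_i\,\mathrm E_{\nu_i}f^2\,\log\frac{\mathrm E_{\nu_i}f^2}{\mathrm E_{\bar\pi}f^2}\\
&\le8R^2\mathrm E_{\bar\pi}|\nabla f|^2+3m\,\mathrm E_{\bar\pi}f^2.
\end{aligned}
$$
Apply this to $f-\mathrm E_{\bar\pi}f$. Rothaus' inequality gives
$$
\mathrm{Ent}_{\bar\pi}(f^2)\le8R^2\mathrm E_{\bar\pi}|\nabla f|^2+(3m+2)\mathrm{Var}_{\bar\pi}f,
$$
and (7) completes the proof. ∎

Next, we show that the tubes are difficult to find. Put
$$
\theta=12(6r/R)^{d-1}=12\left(48\sqrt{\log s}/s\right)^{d-1},\qquad K=7\lceil m\rceil+4.
$$
Since $\theta\ge s^{-d}$, the condition $2N\theta\le1$ implies our standing assumption $2N\le e^m$.

**Lemma B.4.** Fix the graph.

(a) If $e$ is not incident to vertex 1, then any fixed point is within distance $2r$ of its segment with probability at most $\theta$.

(b) If $2N\theta\le0.01$, then with probability at least $0.99$, no point belongs to more than $K$ tubes.

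**Proof.** (a) For fixed $t$, the density of $z_e(t)$ is at most $2^d$ times the uniform density on the ball of radius $R$. This is immediate for a loop. Otherwise, condition on the endpoint with the smaller coefficient.

The segment has length at most $2R$. Thus there is a fixed grid of $\lceil R/r\rceil$ values of $t$ whose images are within distance $r$ of every point of the segment. If the segment is within $2r$ of the given point, one of these images is within $3r$ of it. This has probability at most $\lceil R/r\rceil(6r/R)^d\le\theta$.

(b) At most four edges are incident to vertex 1, and each edge shares an endpoint with at most six others. A point in more than $K$ tubes therefore lies in the tubes of $j=\lceil m\rceil$ vertex-disjoint edges avoiding vertex 1.

The ball of radius $R+r$ has an $r$-net of size at most $(3+2R/r)^d\le e^m$. Some net point must be within $2r$ of all $j$ segments. Vertex-disjoint edges have independent positions, so (a) bounds the probability by $e^m(2N\theta)^j\le(e/100)^m\le0.01$. ∎

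**Lemma B.5.** Fix $d$, $s$ and an algorithm making at most $q\ge1$ queries to the random model $\rho$. There is a distribution $P_*$ such that, for every $N$ satisfying
$$
N\ge10^6K^2q^2,\qquad2Nq\theta\le0.01,\tag{8}
$$
the output of the algorithm is within total variation distance $0.04$ of $P_*$.

**Proof.** We may give the algorithm $q$ samples at the start and then allow $q$ evaluation queries $x_1,\dots,x_q$. We extend it arbitrarily so that it is defined for all sequences of answers.

*Step 1: samples.* By (3), a sample comes from $b$ with probability at most $1/N$. Otherwise, it equals $z_e(t)+\xi$, where $e$ is a uniform edge, $t$ is uniform on $[0,1]$, and $\xi$ has density $\varphi/a_0$. At a total variation cost of $q/N\le0.01$, assume that all samples are generated in the second way.

*Step 2: exploration is local.* A query *hits* an edge if it lies in its tube. All derivatives of $\log\rho$ at the query are determined by $b$ and the segments of the edges hit. Let $W_0$ consist of vertex 1 and the endpoints of the sampled edges. Obtain $W_i$ from $W_{i-1}$ by adding the endpoints of all edges hit by $x_i$. A *jump* occurs if some $x_i$ hits an edge with no endpoint in $W_{i-1}$.

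Condition on the graph, the triples $(e,t,\xi)$ that generate the samples, and the random seed of the algorithm. Fix an edge $e$ with no endpoint in $W_0$. Consider a second run with the same samples, in which evaluations use $\rho$ with $e$ and all edges sharing an endpoint with $e$ deleted. Its queries $x'_1,\dots,x'_q$ are independent of $(z_{e^-},z_{e^+})$. By Lemma B.4(a), one of them hits $e$ with probability at most $q\theta$.

If $e$ has no endpoint in $W_{i-1}$, none of $x_1,\dots,x_{i-1}$ hits a deleted edge. The two runs then receive the same first $i-1$ answers, so $x_i=x'_i$. Summing over $e$ shows that a jump has probability at most $2Nq\theta\le0.01$.

Now define the *local run*. It answers query $i$ using only $b$ and the edges incident to $W_{i-1}$, and updates $W_i$ using only those edges. It aborts if one query hits more than $K$ of them. The local and original runs coincide unless a jump occurs or some point lies in more than $K$ tubes. By Lemma B.4(b), they differ with probability at most $0.02$.

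*Step 3: the local run does not reveal $N$.* Generate the local run by exposing randomness only when it is needed. Draw the vertices $e^-$ of the $q$ sampled edges. Whenever a vertex $v$ enters a set $W_i$, expose the undetermined values among $\tau_1^{\pm1}(v),\tau_2^{\pm1}(v)$. Draw the position of a vertex when its label first appears, and process vertices in order of appearance. The number of label draws is at most
$$
q+4(1+2q+2Kq)\le n_*:=21Kq.
$$
Given the past, each draw is uniform on a set of at least $N-n_*$ labels. Therefore, the probability that some draw repeats an earlier label, including label 1, is at most
$$
n_*(n_*+1)/(N-n_*)\le0.01.
$$

Until a repetition occurs, the run coincides with an ideal run in which every draw creates a new vertex with an independent uniform position. The answers do not depend on the numerical labels, so the ideal run does not depend on $N$. Let $P_*$ be its output distribution. The errors in the three steps sum to at most $0.04$. ∎

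## C Proof of Theorems

**Proof of Lemma 1.** Since $\mathrm E_\pi\nabla V=0$, we have $|\nabla V(0)|\le\mathrm E_\pi|X|\le\sqrt{\kappa d}$. The ball of radius $\sqrt{2\kappa d}$ has probability at least $1/2$, and $V\ge V(0)-3\kappa d$ on it. Hence $\log Z+V(0)\le C\kappa d$. As $\mathrm EV(\gamma)\le V(0)+d/2$, it follows that $\mathrm{KL}(g\|\pi)\le C\kappa d$.

Start the proximal sampler from $g$ with $\eta=1/(2d)$. By the contraction in Section 2.2 and Pinsker's inequality, $O[\kappa d\{\kappa d+\log(1/\zeta)\}]$ steps suffice.

In each step, the potential $U(x)=V(x)+d|x-y|^2$ has Hessian between $(2d-1)I$ and $(2d+1)I$. Gradient descent from $y$ finds $\tilde x$ with $|\nabla U(\tilde x)|\le1$ in $O\{\log(2+|\nabla V(y)|)\}$ queries. Rejection sampling from the Gaussian defined by the quadratic lower bound at $\tilde x$ is exact. Comparison with the quadratic upper bound shows that its acceptance probability is at least
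$$
\left(\frac{2d-1}{2d+1}\right)^{d/2}e^{-1/(4d^2-1)}\ge c.
$$
Every iterate has KL divergence at most $C\kappa d$ from $\pi$. The transport inequality therefore gives $\mathrm E|\nabla V(y)|\le C\kappa\sqrt d$. By Jensen's inequality, each step costs an expected $O\{\log(2\kappa d)\}$ queries. ∎

**Proof of Theorem 1.** Take
$$
n=\left\lceil1000e^{d/2}\delta^{-2}+100\{M/(A^2\delta^4)\}^{1/3}\right\rceil.
$$
The estimator uses $O(n)$ queries, which is the stated bound because $5e<14$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ the initial samples give $\pi(V\le0)\ge0.4$ and $\pi(V\ge0)\ge0.4$. Condition on such samples. Markov's inequality gives $\pi(B_1^c)\le0.2$, so $a_2\ge0.2$. For $u\in B_0$,
$$
V(x+u)\le V(x)+\langle\nabla V(x),u\rangle+d/2.
$$
The inner product is nonpositive on at least half of $B_0$, so $a_1\ge0.2$.

Write $m_i=\mathrm ES_i$ and $h(x,y)=k(x,y)e^{V(y)}$. The restrictions in $k$ imply, for $X\sim\pi$,
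$$
0\le h\le1/\omega,\qquad\mathrm Eh(x,X)\le1/Z,\qquad\mathrm Eh(X,y)\le e^{d/2}/Z.
$$
The statistic $S_1$ is the two-sample U-statistic with kernel $h$. Its variance decomposition and $1/Z\le5m_1$ give
$$
\mathrm{Var}\,S_1\le\frac{m_1(1+e^{d/2})}{nZ}+\frac{m_1}{\omega n^2}\le\frac{10e^{d/2}m_1^2}n+\frac{m_1}{\omega n^2}\le\frac{\delta^2}{100}(m_1+1/\alpha)^2.
$$
The statistic $S_2$ is an average of independent variables in $[0,|B_1|]$, so
$$
\mathrm{Var}\,S_2\le\frac{|B_1|m_2}n\le\frac{\delta^2}{100}(m_2+\beta)^2.
$$
Also, $\mathrm{Var}(\hat a_i/a_i)\le5/n$. By Chebyshev's inequality, with probability at least $0.96$,
$$
|S_1-m_1|\le\delta(m_1+1/\alpha),\qquad|S_2-m_2|\le\delta(m_2+\beta),\qquad|\hat a_i/a_i-1|\le\delta\quad(i=1,2).
$$

On this event, in either of the first two cases of (1), the selected statistic satisfies $|S_i-m_i|\le\delta(m_i+S_i)$. Thus $\hat Z$ is within a factor $(1+\delta)/(1-\delta)^2\le1+\varepsilon\le A$ of $Z$.

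In the third case, $m_2\le2\beta$ and $m_1\le2/\alpha$. Hence $\alpha/10\le Z\le10\beta$, and the error factor is at most
$$
10\sqrt{\beta/\alpha}=1000\,\delta^{-2}\sqrt{M/n^3}\le A.
$$
The total failure probability is at most $0.05$. ∎

**Proof of Theorem 2.** Use the construction in Appendix B with $s=c_1\sqrt\lambda/\log^2\lambda$, and define
$$
V(x)=-\log\rho(x/\sqrt L).
$$
The scale $L$ does not depend on $N$. Lemma B.2 gives $\|\nabla^2V\|\le1$. If the graph is expanding, Lemma B.3 bounds the LSI constant of $\pi$ by
$$
CLs^2d^2\log^3s\le Cs^2d^3\log^4s.
$$
The tubes lie in the ball of radius $2R$, and $b$ has second moment at most $R^2$. Hence $\mathrm E_\pi|X|^2\le4Ls^2d$. Choose $c_1$ small enough, and then $\lambda_0$ large enough that $s\ge s_0$ and $10^6K^2\ge N_0$. Then $V\in\mathcal V(d,\kappa)$ whenever the graph is expanding.

Suppose that an algorithm succeeds with $q$ queries. Necessarily $q\ge1$, because adding a constant to $V$ changes $Z$. Put
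$$
N=10^6K^2q^2,\qquad N'=\lceil2A^2\rceil N\le3A^2N,
$$
and assume for a contradiction that $2N'q\theta\le0.01$. Both $N$ and $N'$ satisfy (8). By (3), the corresponding normalizing constants $Z$ and $Z'$ are deterministic, and
$$
\frac{Z'}Z=\frac{1+2a_0N'}{1+2a_0N}>\frac{N'}{2N}\ge A^2.
$$
The intervals $[Z/A,AZ]$ and $[Z'/A,AZ']$ are therefore disjoint. However, the guarantee of the algorithm and Lemma B.5 imply that $P_*$ gives each of them probability at least $0.99\cdot\frac23-0.04>\frac12$. This is impossible.

Thus $2N'q\theta>0.01$, which gives
$$
q^3\ge\frac c{A^2m^2}\left(\frac s{48\sqrt{\log s}}\right)^{d-1}.
$$
Since $m\le d\log\lambda$ and $s^2/\log s\ge c\lambda/\log^5\lambda$, the theorem follows. ∎

**Proof of Corollary 1.** Put $A=2^d$ in Theorem 2. Since $(d-1)/6\ge d/12$, for large $\lambda$ the bound is at least
$$
\left\{\frac c{\log\lambda}\left(\frac{c\lambda}{\log^5\lambda}\right)^{1/12}\right\}^d.
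$$
The expression in braces exceeds two when $\lambda=C_0$ is a sufficiently large constant.

For the second claim, append $d-d'$ independent standard Gaussian coordinates to a model in $\mathcal V(d',C_0d'^3)$. The result belongs to $\mathcal V(d,\kappa)$, and its normalizing constant changes by a known factor. Each query to it can be simulated with one query to the original model. ∎

**Proof of Corollary 2.** Theorems 1 and 2 give, for $\kappa\ge\lambda_0d^3$,
$$
\frac{d-1}6\log\kappa-Cd(\log d+\log\log\kappa)\le\log Q(d,\kappa,2)\le\frac d6\log\kappa+Cd.
$$
This proves the claims about $Q$, and the lower bound for $Q_0$.

For the upper bound on $Q_0$, let $q$ be the query bound in Theorem 1. Replace every sample by an independent output of Lemma 1 with $\zeta=1/(100q)$. Stop if the total cost exceeds ten times the bound on its expectation. The success probability is at least $0.9-0.01-0.1>2/3$. Since $\log q=O\{d\log(2\kappa)\}$, the cost increases by a factor $O\{\kappa^2d^2\log(2\kappa d)\}=\kappa^{o(d)}$. ∎

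**Proof of Corollary 3.** Let $H$ denote differential entropy, and put $u_t=\nabla\log\pi_t(Y_t)$. The identity $\log Z=H(\pi)-\mathrm E_\pi V$ and de Bruijn's identity (Barron, 1986) give
$$
\log Z=H(\pi_\kappa)-\frac12\int_0^\kappa\mathrm E|u_t|^2dt-\mathrm E_\pi V.\tag{9}
$$
Conditioning on $X$ and using the Gaussian maximum-entropy property, we have
$$
0\le H(\pi_\kappa)-H(g_{\sqrt\kappa})\le\tfrac d2\log2.
$$

Integration by parts gives $\mathrm E_\pi|\nabla V|^2\le d$ and $\mathrm E_\pi|\nabla V|^4\le d(d+2)\le3d^2$. The same bounds hold for $u_t=-\mathrm E\{\nabla V(X)\mid Y_t\}$. Put $\Delta=\sqrt d/(30\kappa)$, $T=2d/\Delta$ and $\tilde u_t=\min\{|\hat u(t,Y_t)|,T\}$. Since $(|u_t|-T)_+\le|u_t|^2/T$,
$$
\big\|\tilde u_t-|u_t|\big\|_{L^2}\le\Delta+\sqrt3\,d/T\le2\Delta.
$$
Replacing $|u_t|$ by $\tilde u_t$ in (9) thus changes the integral term by at most $2\kappa\Delta(\sqrt d+\Delta)\le0.07d$.

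We have $\tilde u_t\le T$, and the Poincaré inequality gives $\mathrm{Var}_\pi V\le\kappa d$. Draw $t$ uniformly from $(0,\kappa]$ and average over $\mathrm{poly}(d)$ independent trials. By Chebyshev's inequality, this estimates both the modified integral term and $\mathrm E_\pi V$ within $0.1d$, with probability at least $2/3$.

The total error in $\log Z$ is at most $(0.5\log2+0.27)d<d\log2$, and the cost is $(q+1)\,\mathrm{poly}(d)$ queries. Corollary 1 gives the result. ∎
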